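\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\Pp}{\mathbb P}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Cov}{\operatorname{Cov}}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\sgn}{\operatorname{sgn}}\newcommand{\dist}{\operatorname{dist}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\ind}{\mathbf 1}\newcommand{\err}{\operatorname{err}}
\title{A Sharp Threshold at Log-Concavity for\\ Proper Agnostic Learning of Affine Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
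\begin{document}\maketitle

\begin{abstract}
We prove a tight lower bound for proper constant-factor agnostic learning of affine halfspaces just outside the log-concave class. The marginals are linear images of independent variables with density proportional to $\exp(-(1+x^2)^{p/2})$. For $p\ge1$ they are log-concave, and a recent theorem of Zheng gives error $O(\OPT)+\varepsilon$ in polynomial time. For each $p<1$ we show that, under the randomized exponential time hypothesis, every constant approximation factor requires time $\exp(\log^{2/p-1-o(1)}(1/\varepsilon))$. We also give a proper learner that attains the exponent $2/p-1$ with polynomial dependence on the dimension. The hard marginals are isotropic, and homogeneous halfspaces remain learnable under them to a constant factor in polynomial time. The lower bound rests on a geometric example: near a rare cap, the disagreement between two halfspaces behaves like a Hamming distance between their coefficient vectors. The algorithm rests on a converse estimate: a disagreement region of mass $\varepsilon$ has large second moment in only $O(\log^{2/p-1}(1/\varepsilon))$ orthogonal directions.
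\end{abstract}

\section{Introduction}
With adversarial labels, efficient learning of halfspaces depends on assumptions about the marginal. For homogeneous halfspaces, mild assumptions suffice. Error $O(\OPT)+\varepsilon$ is attainable in polynomial time under isotropic log-concave laws \cite{abl17}, under certain $s$-concave laws \cite{bz17}, and whenever the two-dimensional marginal densities are bounded below near the origin and have a suitable polynomially decaying envelope \cite{dktz20}.

For affine halfspaces, a proper learner with this guarantee was known under Gaussian marginals \cite{dks18}. Zheng \cite{zheng26} recently obtained one for every log-concave marginal and proposed extending the underlying geometry beyond log-concavity. We exhibit a one-parameter family of marginals along which that theorem stops exactly where log-concavity stops, and we determine the running time past that point.

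Let $\mathcal H_d$ consist of the functions $\sgn(w^Tx-b)$ on $\R^d$, where $\sgn0=1$ and $w=0$ is allowed. For a law $D$ of $(X,Y)$ on $\R^d\times\{-1,1\}$, put
\[
 \err_D(h)=\Pp_D(h(X)\ne Y),\qquad \OPT_D=\inf_{h\in\mathcal H_d}\err_D(h).
\]
A \emph{proper $C$-learner} receives $\varepsilon\in(0,1/100)$ and independent samples from $D$. With probability at least $2/3$, it returns $h\in\mathcal H_d$ with $\err_D(h)\le C\OPT_D+\varepsilon$.

For $p>0$, consider the probability density
\[
 \varphi_p(x)\propto\exp\bigl(-(1+x^2)^{p/2}\bigr).
\]
It is Gaussian for $p=2$, has exponential tails for $p=1$, and is log-concave exactly when $p\ge1$. Let $\mathcal P_p$ be the class of laws of $X=A\xi$, where the \emph{sources} $\xi_1,\dots,\xi_M$ are independent with density $\varphi_p$, the number $M$ is arbitrary, and $A\in\R^{d\times M}$ has rank $d$. For $p\ge1$ these laws are log-concave, so \cite[Corollary 1.2]{zheng26} gives a proper $O(1)$-learner using $\poly(d,1/\varepsilon)$ operations.

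\begin{theorem}[Lower bound]\label{thm:lower}
Assume the randomized exponential time hypothesis. For every rational $p\in(0,1)$ and every constant $C_*\ge1$, there is a constant $K$ such that no proper $C_*$-learner for marginals in $\mathcal P_p$ runs in time
\[
 \poly(d)\cdot\exp\left(\frac{\log^{2/p-1}(1/\varepsilon)}{(\log\log(1/\varepsilon))^{K}}\right).
\]
This holds even if the marginal is isotropic, $A$ is known, and $d\le M\le\log^{2/p-1}(1/\varepsilon)$. In particular, no constant factor is attainable in time $\poly(d,1/\varepsilon)$.
\end{theorem}

\begin{theorem}[Matching upper bound]\label{thm:upper}
For every $p\in(0,1)$ there are a constant $C$ and a proper $C$-learner for marginals in $\mathcal P_p$ that uses $\poly(d,1/\varepsilon)$ samples and
\[
 \poly(d)\cdot\exp\left(C\log^{2/p-1}(1/\varepsilon)\,(\log\log(1/\varepsilon))^5\right)
\]
real-arithmetic operations. The learner knows neither $A$ nor $M$, and the bounds do not depend on them.
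\end{theorem}

The exponent $2/p-1$ decreases to one as $p$ increases to one, where the polynomial bound of \cite{zheng26} takes over. The extra cost for $p<1$ is caused by the offset.

\begin{proposition}[Homogeneous halfspaces]\label{prop:homogeneous}
Fix $p\in(0,1)$. The isotropic laws in $\mathcal P_p$ are well-behaved in the sense of \cite[Definition 1.2]{dktz20}, with constants depending only on $p$. Hence the algorithm of \cite{dktz20} finds, in time $\poly(d,1/\varepsilon)$, a homogeneous halfspace whose error is at most $\varepsilon$ plus a constant times that of the best homogeneous halfspace.
\end{proposition}

As far as we know, this is the first separation of homogeneous from affine halfspaces for constant-factor agnostic learning. Letting $p$ tend to zero also shows that, under the same hypothesis, no fixed quasi-polynomial bound covers proper affine learning for all well-behaved families.

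\paragraph{Computational model.}
We use the randomized exponential time hypothesis (ETH) in the following form: satisfiability of 3-CNF formulas with $n$ clauses has no bounded-error algorithm running in time $2^{o(n)}$ \cite{ipz01}. In Theorem~\ref{thm:lower} the learner is a Turing machine that reads real inputs to any requested precision and outputs rational coefficients. The same reduction applies to real-arithmetic learners if ETH is assumed for that model. Theorem~\ref{thm:upper}, like the result of \cite{zheng26}, counts arithmetic operations, comparisons, square roots and eigendecompositions.

\paragraph{Proof overview and related work.}
Under a log-concave law, the disagreement between a cap of mass $Q$ and a nearby halfspace is comparable to $Q$ times a Euclidean distance between normalized parameters \cite[Section 7]{zheng26}. Our example is the cap $\{\xi_1+\dots+\xi_M\ge t^{1/p}\}$. When $M$ is somewhat smaller than $t^{2/p-1}$, the sum reaches this level through a single large summand; both the phenomenon and its range go back to Nagaev \cite{nagaev69}. The cap then splits into $M$ pieces of equal mass. Lowering one coefficient can lose the corresponding piece, but costs almost nothing more. Disagreement therefore counts coefficients. If the learner sees only a projection of $\xi$, it must find a vector in a given subspace with almost all coordinates nearly equal. We encode label cover in this problem with linear equations in the manner of Arora, Babai, Stern, and Sweedyk \cite{abss97}, starting from the quasi-linear PCP of Bafna, Minzer, and Vyas \cite{bmv}.

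Earlier hardness results for large approximation factors use finite point sets built for the reduction \cite{abss97,gr09}. The closest is that of Diakonikolas, Kane, and Manurangsi \cite{dkm19}: under ETH, proper constant-factor learning with margin $\gamma$ takes time $2^{(1/\gamma)^{2-o(1)}}$. Lower bounds under Gaussian marginals, such as \cite{dkr23}, concern error close to $\OPT$ and cannot exclude large constant factors.

Our algorithm is a perceptron iteration on the misclassified examples. Their second-moment matrix is also used in \cite{dkm19} and in recent work on the hypercube \cite{dim26}, which includes a proper learner with error $\widetilde O(\OPT)$ in quasi-polynomial time. A different approach to log-concave marginals, through partial classifiers, appears in \cite{dkm26}. We show that the correctly labeled mistakes have only $k=O(\log^{2/p-1}(1/\varepsilon))$ large eigenvalues. An exhaustive search in $k$ dimensions at every scale of accuracy would put an extra factor $\log(1/\varepsilon)$ in the exponent. We avoid this by charging each guess to noisy examples that are then deleted permanently. This step combines the filter of \cite{dkklt21}, the leverage-score reweighting of \cite{clmmps15}, and Maurey's empirical method \cite{pisier81}.

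\section{Elementary properties of the sources}\label{sec:elementary}
Fix $p\in(0,1)$ and write $\varphi=\varphi_p$. Unless other dependencies are stated, $c,C>0$ depend only on $p$ and on the order of any moment being bounded, and their values vary between occurrences. Throughout, $t$ is a large parameter and
\[
 T=t^{1/p},\qquad m=T^2/t=t^{2/p-1}\ge t.
\]
Since $|x|^p\le(1+x^2)^{p/2}\le1+|x|^p$, we have
\begin{equation}\label{eq:density}
 ce^{-|x|^p}\le\varphi(x)\le Ce^{-|x|^p}.
\end{equation}
A \emph{frame} is a sequence $a_1,\dots,a_M\in\R^2$ with $\sum_ja_ja_j^T=I$; in particular $\sum_j\norm{a_j}^2=2$. If $M\ge2$, any two linear functionals of $\xi$ are linear functions of $Z=\sum_j\xi_ja_j$ for some frame. We use the classical representation by Gaussian scale mixtures \cite{am74}.

\begin{lemma}[Scale mixture]\label{lem:mixture}
One can write $\xi_j=\sigma_jg_j$, where the $g_j$ are standard Gaussian, the $\sigma_j>0$ are identically distributed with all moments finite, and all these variables are independent. For any frame, the conditional law of $Z$ given $\sigma$ is $N(0,V)$ with $V=\sum_j\sigma_j^2a_ja_j^T$. For each fixed integer $q\ge1$,
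\begin{equation}\label{eq:inverse}
 \E(\tr V)^q\le C,\qquad \E\bigl[\lVert V^{-1}\rVert^q\bigm|\xi\bigr]\le C.
\end{equation}
\end{lemma}
\begin{proof}
The function $u\mapsto\exp(-(1+u)^{p/2})$ is completely monotone and tends to zero. By Bernstein's theorem it equals $\int e^{-su}\,d\nu(s)$ for a finite measure $\nu$ on $(0,\infty)$. All moments of $\nu$ are finite, because the function is smooth at zero. Substituting $u=x^2$ gives the representation, with $s=1/(2\sigma^2)$. The moments of $\sigma_j$ are finite because those of $\xi_j$ are.

Given $\xi_j=x$, the law of $1/(2\sigma_j^2)$ is proportional to $e^{-sx^2}d\nu(s)$. The weight $e^{-sx^2}$ is nonincreasing in $s$, so $\E[\sigma_j^{-2q}\mid\xi]\le C$. For a unit vector $u$, Cauchy--Schwarz gives
\[
 1=\Bigl(\sum_j(u^Ta_j)^2\Bigr)^2\le(u^TVu)\sum_j\sigma_j^{-2}\norm{a_j}^2.
\]
Thus $\lVert V^{-1}\rVert\le\sum_j\sigma_j^{-2}\norm{a_j}^2$. Jensen's inequality with weights $\norm{a_j}^2/2$ proves both bounds.
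\end{proof}

\begin{lemma}[Projections]\label{lem:projections}
For any frame, the density $f$ of $Z$ satisfies $f(z)\le C(1+\norm z)^{-4}$ everywhere and $f(z)\ge c$ for $\norm z\le1$. For any unit $a\in\R^M$, the density of $a^T\xi$ is at most $C$, and $\Pp(|a^T\xi|\ge u)\le Ce^{-cu^p}$.
\end{lemma}
\begin{proof}
We have $f(z)=(2\pi)^{-1}\E[(\det V)^{-1/2}e^{-z^TV^{-1}z/2}]$. By~\eqref{eq:inverse}, $cI\preceq V\preceq CI$ with probability at least $1/2$, which gives the lower bound. Also
\[
 f(z)^2\le\E\lVert V^{-1}\rVert^2\cdot\E e^{-\norm z^2/\tr V}\le C\min\{1,\norm z^{-8}\}.
\]
Integrating out one coordinate bounds the scalar density; for $M=1$ use~\eqref{eq:density}. For $q\ge2$, Jensen's inequality gives
\[
 \E|a^T\xi|^q=\E|g_1|^q\,\E\Bigl(\sum_ja_j^2\sigma_j^2\Bigr)^{q/2}\le\E|\xi_1|^q\le(Cq)^{q/p},
\]
with $C$ independent of $q$. Markov's inequality with $q=cu^p$ gives the tail bound.
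\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:homogeneous}]
An isotropic law is well-behaved if its planar marginal densities are bounded below on a fixed disk about zero and have a bounded radial envelope $\psi$ with $\int_{\R^2}(1+\norm z)\psi(\norm z)\,dz\le C$. The planar marginals of an isotropic law in $\mathcal P_p$ are fixed multiples of the vectors $Z$ in Lemma~\ref{lem:projections}, so both conditions hold. The learning guarantee for well-behaved laws is \cite[Theorem 1.3]{dktz20}.
\end{proof}

\section{Disagreement near a cap reached by one jump}\label{sec:cap}
In this section and the next, $t$ is an integer, $M\le m/\log^5t$, and $o(1)$ refers to $t\to\infty$, uniformly in $M$. Set
\[
 H_0=\Bigl\{\sum_{j=1}^M\xi_j\ge T\Bigr\},\quad Q=\Pp(H_0),\quad
 \kappa=\frac1{\log^2t},\quad \theta=\frac{\lceil\log^{3/2}t\rceil}{t},\quad \ell=\frac Tt.
\]
The density $\varphi$ changes by a constant factor over distance $\ell$ near $T$. By symmetry, $Q\ge\Pp(\xi_1\ge T)/2\ge ce^{-t}$. Let $J$ be the index of the largest source.

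\begin{lemma}[One jump]\label{lem:jump}
For each $I\subseteq[M]$ there is an event $G$ with $\Pp(G^c)=o(Q/M)$ and the following properties. On $G$ we have $|\sum_{i\in I}\xi_i|\le2T$. If in addition $\sum_j\xi_j\ge(1-\kappa)T$, then
\begin{equation}\label{eq:jump}
 |\xi_J-T|\le C\kappa T,\qquad \max_{i\ne J}|\xi_i|\le C\kappa T,\qquad
 \Bigl|\sum_{i\in I\setminus\{J\}}\xi_i\Bigr|\le C\kappa T.
\end{equation}
\end{lemma}
\begin{proof}
Let $h=(\kappa/8)^{1/(1-p)}T\le\kappa T$, and call $\xi_i$ large if $|\xi_i|>h$. Put $\xi_i'=\xi_i\ind\{|\xi_i|\le h\}$ and $\lambda=h^{p-1}/2=4t/(\kappa T)$. Then $\lambda|\xi_i'|\le|\xi_i|^p/2$. Symmetry, \eqref{eq:density} and $e^u\le1+u+u^2e^{|u|}$ give $\E e^{\pm\lambda\xi_i'}\le e^{C\lambda^2}$. Since $M\lambda^2\le16t/\log t$, for each $I'\in\{I,[M]\}$ we obtain
\[
 \Pp\Bigl(\Bigl|\sum_{i\in I'}\xi_i'\Bigr|\ge\kappa T\Bigr)\le2e^{-4t+CM\lambda^2}\le2e^{-3t}.
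\]
Let $W$ be the sum of $|\xi_i|^p$ over the large sources. Because $\kappa h^p\ge t/(\log t)^C$ and $M\le t^{2/p}$,
\[
 \E e^{(1-\kappa)W}\le\Bigl(1+C\int_h^\infty e^{-\kappa x^p}dx\Bigr)^M\le2.
\]
Hence $\Pp(W\ge(1+3\kappa)t)\le2e^{-(1+\kappa)t}$. Let $G$ be the event that none of these three deviations occurs. Then $\Pp(G^c)\le Ce^{-\kappa t}Q=o(Q/M)$.

On $G$, the absolute values of the large sources sum to at most $W^{1/p}\le(1+C\kappa)T$. This proves the first assertion. If $\sum_j\xi_j\ge(1-\kappa)T$, the positive large sources sum to at least $(1-2\kappa)T$. They also sum to at most $\xi_J^{1-p}W$, so $\xi_J\ge(1-C\kappa)T$. The absolute values of the other large sources therefore sum to at most $(W-\xi_J^p)^{1/p}\le C\kappa T$. Together with the bounds on the truncated sources, this gives~\eqref{eq:jump}.
\end{proof}

\begin{theorem}[Disagreement counts coefficients]\label{thm:hamming}
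The following hold for all sufficiently large $t$.
\begin{enumerate}
\item[(a)] If $z\in\{0,1\}^M$ has $s$ nonzero entries and $H=\{\sum_j(1-\theta z_j)\xi_j\ge T\}$, then
\[
 \Pp(H\triangle H_0)\le(s/M+o(1))\,Q.
\]
\item[(b)] Let $H=\{a^T\xi\ge b\}$, with $a\in\R^M$ and $b\in\R$ arbitrary. Suppose $\Pp(H\triangle H_0)\le\gamma Q$ with $\gamma<1/2$. Then $a_{\max}=\max_ja_j$ is positive, and all but at most $2\gamma M$ indices satisfy
\[
 a_j\ge\Bigl(1-\frac{C\log t}{t}\Bigr)a_{\max}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Write $S(\xi)=\sum_j\xi_j$. By exchangeability, each piece $H_j=H_0\cap\{J=j\}$, $j\in[M]$, has mass $Q/M$.

(a) Apply Lemma~\ref{lem:jump} to the support $I$ of $z$. On $G$ we have $\theta|z^T\xi|\le\kappa T$, so~\eqref{eq:jump} holds on $G\cap(H\triangle H_0)$. Consider a point of this set. If $J\in I$, then $z^T\xi>0$, so the point lies in $H_0$. Such points have total mass at most $sQ/M$. If $J\notin I$, then
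\[
 |S(\xi)-T|\le\theta|z^T\xi|\le y:=C\theta\kappa T=o(\ell).
\]
The point then lies in one of the sets $B_j=\{J=j,\ \xi_j\ge T/2,\ |S(\xi)-T|\le y\}$. The translates $B_j+3iye_j$, $1\le i\le\lfloor\ell/y\rfloor$, are disjoint subsets of $H_j$. Each has mass at least $c\Pp(B_j)$, by~\eqref{eq:density} and the bound $(x+3\ell)^p-x^p\le C$ for $x\ge T/2$. Thus $\Pp(B_j)=o(Q/M)$. Summing over $j$ and adding $\Pp(G^c)$ proves (a).

(b) Call $j$ retained if $\Pp(H\cap H_j)\ge Q/(2M)$. At most $2\gamma M<M$ indices are not retained. Choose $k$ with $a_k=a_{\max}$, and now put $y=C'\ell\log t$. For a sufficiently large constant $C'$, \eqref{eq:density} gives
\begin{equation}\label{eq:gain}
 \varphi(x-y)\ge10M\varphi(x)\qquad(0.9T\le x\le1.1T).
\end{equation}
We claim that every retained $j$ satisfies
\begin{equation}\label{eq:exchange}
 (a_k-a_j)T/2<a_ky.
\end{equation}
The left side is nonnegative and a retained index exists. So the claim gives $a_k>0$ and then the assertion.

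Suppose~\eqref{eq:exchange} fails for a retained $j$. Let $H_j'$ be the part of $H_j$ where $|\xi_j-T|\le T/10$ and $|\xi_i|\le T/10$ for all $i\ne j$. Lemma~\ref{lem:jump} gives $\Pp(H_j\setminus H_j')=o(Q/M)$. Subtracting $ye_j$ maps $H_j'\cap\{S\ge T+y\}$ into $H_0$, so this set has mass at most $Q/(10M)$ by~\eqref{eq:gain}. Consequently
\[
 B=H\cap H_j'\cap\{S<T+y\}
\]
has mass at least $Q/(4M)$. Transform each point of $B$ by exchanging coordinates $j$ and $k$ and then subtracting $ye_k$. The image lies outside $H_0$. The value of $a^T\xi$ changes by
\[
 (a_k-a_j)(\xi_j-\xi_k)-a_ky\ge(a_k-a_j)T/2-a_ky\ge0,
\]
and this is also valid when $j=k$. So the image lies in $H\setminus H_0$. By~\eqref{eq:gain}, its mass is at least $10M\cdot Q/(4M)>\gamma Q$, a contradiction.
\end{proof}

The tolerance $C\log t/t$ in part (b) is $o(\theta)$. A halfspace with small disagreement therefore resolves the perturbations allowed in part (a).

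\section{The reduction from label cover}\label{sec:reduction}
A label cover instance is a bipartite graph with a set of allowed pairs of endpoint labels for each edge. Its value is the largest fraction of edges that receive an allowed pair under one labeling of the vertices. We use \cite[Theorem 1.2]{bmv}. For every $\eta>0$, it provides constants $q,K_0$ and a polynomial-time map from 3-CNF formulas of size $n$ to instances with at most $n\log^{K_0}n$ edges and at most $q$ labels per vertex. Satisfiable formulas have value $1$, and unsatisfiable formulas have value at most $\eta$.

Fix $C_*$, and take $r=\lceil20C_*\rceil$ and $\eta=1/(2r^2)$. Constants in this section may also depend on $C_*$. Given an instance with $s$ edges, create one coordinate for each edge and each of its allowed pairs. Add dummy coordinates to reach $M=(q^2+2r)s$; at least $2rs$ coordinates are dummies. Set
\begin{equation}\label{eq:t}
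 t=\bigl\lceil(n\log^{K_0+6}n)^{p/(2-p)}\bigr\rceil,
\end{equation}
so that $M\le m/\log^5t$ for large $n$.

Call $(\mu,z)\in\R\times\R^M$ \emph{consistent} if it satisfies these homogeneous linear equations:
\begin{enumerate}
\item[(i)] $z$ vanishes on the dummy coordinates.
\item[(ii)] The coordinates of $z$ belonging to any one edge sum to $\mu$.
\item[(iii)] For each vertex $v$ and label $\alpha$, the sum of $z$ over the allowed pairs of an edge $e\ni v$ that give $v$ the label $\alpha$ does not depend on $e$. We denote it by $z_v(\alpha)$.
\end{enumerate}
Define the rational subspace
\[
 L=\{\mu(1,\dots,1)-\theta z:(\mu,z)\text{ is consistent}\}.
\]
A satisfying labeling gives a nonzero element of $L$, so we may reject the formula if $L=\{0\}$. Otherwise let the rows of $A$ be an orthonormal basis of $L$, divided by the standard deviation of $\xi_1$. Let $D$ be the law of
\[
 X=A\xi,\qquad Y=\sgn\Bigl(\sum_j\xi_j-T\Bigr).
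\]
The marginal is isotropic and belongs to $\mathcal P_p$. The hypotheses in $\mathcal H_d$ correspond to the events $H=\{a^T\xi\ge b\}$ with $a\in L$, and the error of such a hypothesis is $\Pp(H\triangle H_0)$.

\begin{proposition}[The gap]\label{prop:gap}
For large $n$, a satisfiable formula gives $\OPT_D\le2sQ/M$. For an unsatisfiable formula, every $h\in\mathcal H_d$ has $\err_D(h)>rsQ/(2M)$.
\end{proposition}
\begin{proof}
Given a satisfying labeling, let $z$ indicate the pair used on each edge. Then $(1,z)$ is consistent and $z$ has $s$ nonzero entries. Since $s/M$ is constant, Theorem~\ref{thm:hamming}(a) proves the first assertion.

Suppose some hypothesis has error at most $rsQ/(2M)$. By Theorem~\ref{thm:hamming}(b), we can rescale it so that $a_{\max}=1$. Then $a_j\ge1-\zeta$, where $\zeta=C\log t/t$, outside a set of at most $rs$ exceptional coordinates. Write $a_j=\mu-\theta z_j$ with $(\mu,z)$ consistent. Some dummy coordinate is not exceptional, so $1-\zeta\le\mu\le1$. With $\tau=\zeta/\theta=o(1)$, it follows that
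\[
 z_j\ge-\tau\quad\text{for all }j,\qquad z_j\le\tau\quad\text{for all nonexceptional }j.
\]

Give each vertex $v$ the list of labels $\alpha$ with $z_v(\alpha)>q\tau$. Fix an edge $e=uv$ with $n_e$ exceptional coordinates. Each $z_v(\alpha)$ is a sum of at most $q$ coordinates of $e$, and different labels use different coordinates. A listed label must use an exceptional one. Hence the lists of $u$ and $v$ each have size at most $n_e$. By (ii), some allowed pair $(\alpha,\beta)$ of $e$ has coordinate at least $1/(2q^2)$. Then $z_u(\alpha)$ and $z_v(\beta)$ are at least $1/(2q^2)-q\tau>q\tau$, so both labels are listed.

Choose a label independently and uniformly from each list. By Jensen's inequality, the expected fraction of satisfied edges is at least
\[
 \frac1s\sum_en_e^{-2}\ge\Bigl(\frac1s\sum_en_e\Bigr)^{-2}\ge r^{-2}>\eta.
\]
The formula is therefore satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
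Run the supposed learner on samples from $D$ with $\varepsilon=2^{-3t}=o(Q)$. Estimate $Q$ and the error of its output to within $\varepsilon$, with probability $0.99$, from $O(\varepsilon^{-2})$ fresh samples. Accept if the estimated error is at most $6C_*s/M$ times the estimate of $Q$.

For a satisfiable formula, the output has error at most $3C_*sQ/M$ with probability at least $2/3$. For an unsatisfiable formula, its error always exceeds $10C_*sQ/M$. The test thus decides satisfiability with bounded error.

We have $\log(1/\varepsilon)=3t\log2$ and $d\le M\le m$. By~\eqref{eq:t}, $m=O(n\log^{K_0+6}n)$ and $\log t=\Theta(\log n)$. With $K=K_0+7$, the learner runs in time $2^{o(n)}$. Since $p/(2-p)<1$, also $1/\varepsilon=2^{o(n)}$. Section~\ref{sec:implementation} shows that simulating the samples has polynomial overhead. This contradicts ETH.
\end{proof}

\section{Geometry of disagreement regions}\label{sec:geometry}
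We turn to the upper bound. Call a law in $\mathcal P_p$ \emph{normalized} if $\frac12I\preceq\Cov X\preceq2I$. In that case $cI\preceq AA^T\preceq CI$. We assume $d\ge2$, since empirical risk minimization handles $d=1$.

The cap in Section~\ref{sec:cap} can have nearly $m$ pieces, lying in orthogonal directions. The next lemma shows that no event determined by two linear functionals has substantially more large directions.

\begin{lemma}[Few large eigenvalues]\label{lem:spectrum}
Let $X$ be normalized, and let $E$ be an event determined by two linear functionals of $X$, with $\Pp(E)\ge e^{-t}$. Then $\E[XX^T\mid E]$ has at most $Cm$ eigenvalues greater than $C$.
\end{lemma}
\begin{proof}
Since $\norm A\le C$, it suffices to treat $\xi$ in place of $X$. Choose a frame such that $Z$ determines $E$. Call $j$ light if $\norm{a_j}\le c'/\sqrt m$, where $c'$ is a small constant. At most $2m/(c')^2$ indices are not light.

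We first show that conditioning on $E$ has little effect on a light source. Put $\Phi(x)=(1+x^2)^{p/2}$. The derivative $\Phi'$ is odd and bounded, and $\Phi''$ is bounded. For a vector $z$, the likelihood ratio of $\xi+z$ with respect to $\xi$ is therefore at most $\exp(\sum_iz_i\Phi'(\xi_i)+C\norm z^2)$. By Hoeffding's lemma, its $L^q$ norm is at most $\exp(Cq\norm z^2)$ for every $q\ge1$, with $C$ independent of $q$. H\"older's inequality with $q=1+\sqrt t/\norm z$ shows that, for any number of sources, any Borel set $B$ and any $\pi\ge e^{-t}$,
\begin{equation}\label{eq:shift}
 \Pp(\xi\in B)\le\pi\quad\Longrightarrow\quad
 \Pp(\xi+z\in B)\le\pi\exp\bigl(C\sqrt t\norm z+C\norm z^2\bigr).
\end{equation}

Fix a light $j$ and let $\psi(x)=\Pp(E\mid\xi_j=x)$. By averaging, some $x_0\in[-1,1]$ has $\psi(x_0)\le C\Pp(E)$. Since $\sum_{i\ne j}a_ia_i^T\succeq I/2$, the displacement $(x-x_0)a_j$ of $Z$ is also produced by shifting the other sources by a vector $z$ with
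\[
 \norm z\le\sqrt2\,c'(|x|+1)\sqrt t/T.
\]
If $|x|^p\le4t$, then $t|x|/T\le C|x|^p$ and $\norm z\le C\sqrt t$. The exponent in~\eqref{eq:shift} is then at most $Cc'(|x|^p+1)$. For small $c'$ we obtain
\[
 \psi(x)\le C\Pp(E)e^{|x|^p/4}.
\]
This bound is trivial if $|x|^p>4t$. For each fixed $q$, Cauchy--Schwarz now gives
\begin{equation}\label{eq:light}
 \E[\sigma_j^q\mid E]=\frac{\E[\sigma_j^q\psi(\xi_j)]}{\Pp(E)}
 \le C\bigl(\E\sigma_j^{2q}\bigr)^{1/2}\bigl(\E e^{|\xi_j|^p/2}\bigr)^{1/2}\le C.
\end{equation}

Next condition on $\sigma$. The event $E$ depends on $g$ only through $\Pi g$, where $\Pi$ is an orthogonal projection of rank two with $\Pi_{jj}=\sigma_j^2a_j^TV^{-1}a_j$. The component $(I-\Pi)g$ is centered and independent of $\Pi g$, and $\norm{\Pi g}^2$ is exponential with mean two. Hence
\[
 \E[gg^T\mid\sigma,E]\preceq I+\Lambda\Pi,\qquad \Lambda=2+2\log\frac1{\Pp(E\mid\sigma)}.
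\]
Given $E$, the inequality $\Pp(E\mid\sigma)\le e^{-u}\Pp(E)$ has probability at most $e^{-u}$. Thus $\E[\Lambda^3\mid E]\le Ct^3$. Writing $\mathsf D=\operatorname{diag}(\sigma)$, we have
\[
 \E[\xi\xi^T\mid E]\preceq\E[\mathsf D^2\mid E]+\E[\Lambda\,\mathsf D\Pi\mathsf D\mid E].
\]
Restrict both sides to the light coordinates. The first term is at most $CI$ by~\eqref{eq:light}. The second is positive semidefinite, with trace at most
\[
 \sum_{j\text{ light}}\norm{a_j}^2\,\E\bigl[\Lambda\sigma_j^4\lVert V^{-1}\rVert\bigm|E\bigr]\le Ct
\]
by H\"older's inequality, \eqref{eq:inverse} and~\eqref{eq:light}. The light block therefore has at most $Ct$ eigenvalues above $C+1$. By interlacing, restoring the other coordinates adds at most $Cm$ more.
\end{proof}

We also need the difference of two scores to be reasonably large where their signs disagree.

\begin{lemma}[Margin on a disagreement region]\label{lem:margin}
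Let $X$ be normalized, let $w,w_*\in\R^d$ and $b\in\R$, and suppose that $E=\{\sgn(w^TX-b)\ne\sgn(w_*^TX-b)\}$ has positive probability. Then
\[
 \Pp\bigl(|(w_*-w)^TX|\ge c\dist(w_*,\R w)\bigm|E\bigr)\ge3/4.
\]
\end{lemma}
\begin{proof}
First let $g$ be standard Gaussian in $\R^2$, and define $E$ from $g$ and normals $u,u_*$. Put $\Delta=u_*-u$ and $s=\dist(u_*,\R u)$. We show that
\begin{equation}\label{eq:gaussmargin}
 \Pp(B)\le\Pp(E)/10,\qquad B=E\cap\{|\Delta^Tg|<\gamma s\},
\end{equation}
for a small absolute constant $\gamma$. We may assume $s>0$. Negating $(u,u_*,b)$ if necessary and rescaling, we may also assume $b\ge0$ and $\norm{u_*}=1$.

Suppose $\norm u\ge1/10$. The two boundary lines meet at a point $z_0$ with $\Delta^Tz_0=0$. Up to a null set, $E$ is the union of the lines through $z_0$ with normals $u+\lambda\Delta$, $0\le\lambda\le1$. Parametrize one of them by $z=z_0+rv$, $\norm v=1$. Then
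\[
 |\Delta^Tz|=|r|\frac{|\det(u,u_*)|}{\norm{u+\lambda\Delta}}=|r|\frac{s\norm u}{\norm{u+\lambda\Delta}}\ge\frac{|r|s}{10}.
\]
In polar coordinates about $z_0$, the conditional density of $|r|$ on this line is proportional to $re^{-r^2/2}\cosh(rz_0^Tv)$. The last factor is nondecreasing, so $|r|<10\gamma$ has conditional probability at most $50\gamma^2$. This proves~\eqref{eq:gaussmargin} in this case.

Now suppose $\norm u<1/10$. On $E$, the threshold $b$ lies between the two scores. On $B$, both scores are therefore within $\gamma s\le1/2$ of $b$. Let $\Psi$ be the Gaussian tail function. If $b\ge1$, then $B$ and $\{u^Tg\ge b\}$ both lie in $\{u^Tg\ge b/2\}$. This set has mass at most $\Psi(5b)\le\Psi(b)/100$. Hence $\Pp(E)\ge0.99\Psi(b)$, and~\eqref{eq:gaussmargin} follows.

If $b<1$, use instead $\Pp(B)\le\Pp(|u_*^Tg-b|<\gamma s)\le\gamma s$. Choose coordinates with $u^Tg=\norm ug_1$ and $u_*^Tg=\chi g_1+sg_2$, where $\chi^2+s^2=1$. The event $|\chi g_1-b|\le3s$ has probability at least $cs$. Indeed, it contains $\{|g_1|\le1/2\}$ if $s\ge1/2$. Otherwise it contains $\{|g_1-b/\chi|\le s\}$, and $|b/\chi|\le2$. For each such $g_1$, the first classifier is determined, and the second takes either value with probability at least $\Psi(3)$. Thus $\Pp(E)\ge cs$, which completes the proof of~\eqref{eq:gaussmargin}.

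For general $X$, express both scores through a frame and condition on $\sigma$. This gives the Gaussian situation with $s\ge c\lVert V^{-1}\rVert^{-1/2}\dist(w_*,\R w)$. By~\eqref{eq:inverse}, $\lVert V^{-1}\rVert\le C$ with probability at least $9/10$ given $E$. Averaging~\eqref{eq:gaussmargin} over $\sigma$ and taking a union bound proves the lemma.
\end{proof}

\section{A descent direction or a set of noisy examples}\label{sec:dichotomy}
The following proposition concerns a finite set of vectors, which will be the signed mistakes of the current hypothesis. Either a weighted mean of these vectors points toward the target, or a random guess finds a set of which at least half is noise. The cost of the guess is proportional to the size of that set.

\begin{proposition}[Descent or deletion]\label{prop:dichotomy}
Given $c_0,C_0>0$, there are $\alpha\in(0,1/100)$ and $c_1,c,C>0$, depending only on $c_0,C_0$, such that the following holds for all sufficiently large integers $k$. Let $u_1,\dots,u_n\in\R^d$ have norm at most $B$. Suppose that for each unit $v$, at least half of them satisfy $|v^Tu_i|\ge\gamma>0$. Suppose also that there are a unit vector $\Delta$ and a set $O\subseteq[n]$ with $|O|\le\alpha n$ such that
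\begin{enumerate}
\item[(i)] $\Delta^Tu_i\ge0$ for all $i\notin O$, and $\Delta^Tu_i\ge c_0$ for at least $n/3$ indices;
\item[(ii)] $n^{-1}\sum_{i\notin O}u_iu_i^T$ has at most $k$ eigenvalues greater than $C_0$.
\end{enumerate}
Without knowing $\Delta$ or $O$, one can compute in $\poly(n,d,k,\log(2B/\gamma))$ operations a vector $g=n^{-1}\sum_i\omega_iu_i$ with $\omega_i\in[0,1]$, and a random set $R\subseteq[n]$, such that one of the following holds.
\begin{enumerate}
\item[(a)] $\Delta^Tg\ge c_1$.
\item[(b)] For some $\beta\ge c/(k\log^2k)$,
\[
 \Pp\bigl(|R|\ge\beta n\text{ and }|R\cap O|\ge|R|/2\bigr)\ge\exp(-C\beta k\log^5k).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Write $\avg$ for the average over $i\in[n]$.

\emph{Filtering.} Start with weights $\pi_i=1$, and let $\Sigma=\avg\pi_iu_iu_i^T$. Suppose $\Sigma$ has $4k$ orthonormal eigenvectors $v_l$ with eigenvalues $\lambda_l>4C_0$. Let $W$ have columns $v_l/\sqrt{\lambda_l}$, and put $\tau_i=\lVert W^Tu_i\rVert^2$. Then $\avg\pi_i\tau_i=4k$. The contribution of the indices outside $O$ is the trace of
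\[
 W^T\Bigl(n^{-1}\sum_{i\notin O}\pi_iu_iu_i^T\Bigr)W\preceq I_{4k}.
\]
By (ii), this matrix has at most $k$ eigenvalues above $1/4$, so its trace is at most $2k$. Multiply each positive $\pi_i$ by $1-\tau_i/\tau_{\max}$, where the maximum is over indices of positive weight. This removes at least as much weight from $O$ as from its complement, and it makes one more weight vanish.

After at most $n$ repetitions, the eigenvectors of $\Sigma$ with eigenvalue above $4C_0$ span a space $U$ of dimension less than $4k$. The total weight removed is at most $2\alpha n$. Thus $S_1=\{i:\pi_i\ge1/2\}$ omits at most $4\alpha n$ indices, and
\begin{equation}\label{eq:offspace}
 n^{-1}\sum_{i\in S_1}(v^Tu_i)^2\le8C_0\norm v^2\qquad(v\perp U).
\end{equation}

\emph{Reweighting.} Let $\bar u_i$ be the projection of $u_i$ onto $U$, and let $k_1=8k/\alpha$. Start with $\omega_i=\ind\{i\in S_1\}$, and define on $U$
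\[
 \Gamma=\avg\omega_i^2\bar u_i\bar u_i^T,\qquad z_i=\omega_i\Gamma^{-1/2}\bar u_i.
\]
The assumption involving $\gamma$ makes $\Gamma$ invertible. While some $\norm{z_i}^2$ exceeds $k_1$, halve $\omega_i^2$ and recompute. The matrix $\Gamma$ only decreases, so every index whose weight has been changed keeps $\norm{z_i}^2\ge k_1/2$. Since $\avg\norm{z_i}^2=\dim U<4k$, at most $\alpha n$ weights are ever changed. At least $(1-5\alpha)n$ weights thus remain equal to one, and $\Gamma\succeq(\gamma^2/4)I$ throughout. Each weight is therefore halved $O(\log(2B/\gamma))$ times. At termination,
\begin{equation}\label{eq:position}
 \avg z_iz_i^T=I_U,\qquad \norm{z_i}^2\le k_1.
\end{equation}
These weights define $g$.

\emph{The random set.} Choose $\beta$ uniformly from $\{2^{-1},\dots,2^{-k}\}$, and let $s=\lceil C_2\beta k\log^4k\rceil$ for a large constant $C_2$. Let $v$ be the sum of $s$ independent uniform choices from the $2n$ signed vectors $\pm z_i$. Let $R$ consist of the $\lceil\beta n\rceil$ indices with the smallest values of $v^Tz_i$.

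\emph{A level occupied by noise.} Decompose
\[
 F_i:=\omega_i\Delta^Tu_i=f_i+e_i,\qquad f_i=\omega_i\Delta^T\bar u_i=\psi^Tz_i,
\]
where $\psi\in U$ does not depend on $i$. By~\eqref{eq:offspace}, $\avg e_i^2\le8C_0$. By (i), $\rho:=\avg|F_i|\ge c_0/4$. Hence $\rho_f:=\avg|f_i|\le C_1\rho$, where $C_1=1+4\sqrt{8C_0}/c_0$. From~\eqref{eq:position} we get
\begin{equation}\label{eq:represent}
 \psi=\avg f_iz_i,\qquad |f_i|\le k_1\rho_f.
\end{equation}
If $\Delta^Tg=\avg F_i\ge\rho/2$, then (a) holds with $c_1=c_0/8$. Assume otherwise. Let $N(\lambda)$ be the fraction of indices with $F_i<-\lambda$. Then $\int_0^\infty N(\lambda)\,d\lambda>\rho/4$. Put
\[
 \lambda_-=\rho/(16\alpha),\qquad \lambda_+=2C_1k_1\rho.
\]
Only indices in $O$ have $F_i<0$, so the integral over $[0,\lambda_-]$ is at most $\rho/16$. For $\lambda\ge\lambda_+$, the inequality $F_i<-\lambda$ forces $|e_i|>\lambda/2$. The integral over $[\lambda_+,\infty)$ is thus at most $32C_0/\lambda_+$, which is at most $\rho/16$ when $\alpha$ is small. Splitting the remaining range dyadically, we find $\lambda=2^j\lambda_-\le\lambda_+$, with $0\le j\le C\log k$, such that
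\[
 \lambda N(\lambda)\ge\frac{\rho}{16(j+1)^2}.
\]
Let $\beta$ be the power of two with $N(\lambda)/4<\beta\le N(\lambda)/2$. For sufficiently small $\alpha$,
\begin{equation}\label{eq:level}
 \beta\lambda\ge\frac{\rho}{64(j+1)^2},\qquad
 \beta\lambda^2\ge\frac{2^j\rho^2}{1024\alpha(j+1)^2}\ge256C_0.
\end{equation}
This fixes $\alpha$. The first inequality and $\lambda\le\lambda_+$ give $\beta\ge c/(k\log^2k)$. The procedure therefore chooses this $\beta$ with probability $1/k$. The second inequality gives $\avg e_i^2\le\beta\lambda^2/32$. It also shows that $\rho_f>0$, since otherwise $\lambda^2N(\lambda)\le8C_0$.

\emph{Approximating the functional.} For the analysis, draw $s$ independent indices with probabilities $|f_i|/(n\rho_f)$. Let $v$ be the sum of the corresponding vectors $\sgn(f_i)z_i$, and set $\psi'=\rho_fv/s$. By~\eqref{eq:position} and~\eqref{eq:represent}, $\E\psi'=\psi$ and
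\[
 \E\norm{\psi'-\psi}^2\le k_1\rho_f^2/s\le\beta\lambda^2/64.
\]
The last step holds for large $C_2$, because~\eqref{eq:level} gives $\rho^2/(\beta\lambda^2)\le C\beta\log^4k$. So $\norm{\psi'-\psi}^2\le\beta\lambda^2/32$ with probability at least $1/2$. A signed index has probability at most $k_1/n$ in this experiment and probability $1/(2n)$ in the actual procedure. The procedure therefore chooses this $\beta$ and such a $v$ with probability at least
\[
 \frac1{2k}(2k_1)^{-s}\ge\exp(-C\beta k\log^5k).
\]

On this event put $f_i'=(\psi')^Tz_i$. By~\eqref{eq:position},
\[
 \avg(F_i-f_i')^2\le2\avg e_i^2+2\norm{\psi'-\psi}^2\le\beta\lambda^2/8.
\]
Hence at most $\beta n/2$ indices have $|F_i-f_i'|\ge\lambda/2$. At least $2\beta n$ indices have $F_i<-\lambda$, so at least $\lceil\beta n\rceil$ have $f_i'<-\lambda/2$. In particular, all members of $R$ have $f_i'<-\lambda/2$. A member of $R\setminus O$ has $F_i\ge0$ and is therefore one of the at most $\beta n/2$ badly approximated indices. This proves (b).
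\end{proof}

\section{The learning algorithm}\label{sec:algorithm}
We prove Theorem~\ref{thm:upper} for normalized marginals, with error $C(\OPT_D+\varepsilon)$. Rescaling $\varepsilon$ gives the stated form, and Section~\ref{sec:implementation} removes the normalization. We may assume that $\varepsilon$ is small. Put $t=\log(1/\varepsilon)$.

By Lemma~\ref{lem:projections}, there are a unit vector $w_*$ and a threshold $b\in\varepsilon\mathbb Z\cap[-CT,CT]$ such that $h_*(x)=\sgn(w_*^Tx-b)$ has error at most $\OPT_D+C\varepsilon$. Fix them, and write $h_w(x)=\sgn(w^Tx-b)$. Draw $N=\lceil C'd^6/\varepsilon^4\rceil$ examples $(x_i,y_i)$, where $C'$ is a large constant. Let $I(w)$ be the set of indices at which $h_w$ and $h_*$ disagree.

\begin{lemma}[Properties of the sample]\label{lem:sample}
With probability at least $0.99$, all of the following hold.
\begin{enumerate}
\item[(i)] Every $h\in\mathcal H_d$ has empirical error within $\varepsilon$ of $\err_D(h)$, and every $x_i$ has norm at most $B=C\sqrt d\,N^{1/8}$.
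\item[(ii)] For every unit $v$, at most $\varepsilon N$ indices have $|v^Tx_i|<c\varepsilon$. The average of $|v^Tx_i|$ over any set of at least $\varepsilon N$ indices is at most $CT$.
\item[(iii)] If $|I(w)|\ge2\varepsilon N$, then $\norm{w_*-w}\ge c\varepsilon^{3/2}$. Moreover, the average of $x_ix_i^T$ over $I(w)$ has at most $k=\lceil Cm\rceil$ eigenvalues above $C$, and at least half of $I(w)$ satisfies $|(w_*-w)^Tx_i|\ge c\dist(w_*,\R w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:projections} gives $\E\norm X^8\le Cd^4$, and the norm bound follows by Markov's inequality. Boolean combinations of a fixed number of halfspaces and the label form a class of VC dimension $O(d)$. Their empirical probabilities are therefore uniformly accurate to $C\sqrt{d/N}$ with high constant probability. This is at most $\varepsilon/(100B^2)$ when $C'$ is large, and (i) follows.

Integrate these estimates over level sets up to height $B^2$. For every unit $v$ and every disagreement region $E$, the empirical means of $(v^Tx)^2\ind_E$ and $(|v^Tx|-CT)_+$ exceed their expectations by at most $\varepsilon/100$. The second expectation is at most $\varepsilon$ by the tail bound in Lemma~\ref{lem:projections}. Together with the density bound there, this proves (ii).

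If $|I(w)|\ge2\varepsilon N$, the corresponding region has $\Pp(E)\ge\varepsilon=e^{-t}$. Lemmas~\ref{lem:spectrum} and~\ref{lem:margin} and the uniform estimates give the last two assertions of (iii). Finally, for any $\gamma>0$,
\[
 \varepsilon\le\Pp(|w_*^TX-b|\le\gamma)+\Pp(|(w_*-w)^TX|\ge\gamma)\le C\gamma+2\norm{w_*-w}^2/\gamma^2.
\]
Taking $\gamma=c\varepsilon$ gives the first assertion.
\end{proof}

One \emph{run} of the algorithm guesses $b$ uniformly from its grid. It starts with $w=0$, radius $r=1$, and no deleted examples. It then makes $L=\lceil C_3T^2t\rceil$ moves, using the step parameter $\eta=c_3/T^2$. The constant $c_3$ is chosen small, and then $C_3$ is chosen large. Before each move, let $S$ be the set of undeleted examples misclassified by $h_w$. Apply the procedure of Proposition~\ref{prop:dichotomy} to the vectors $y_ix_i$, $i\in S$, obtaining $g$ and $R$. Then choose one of the following.
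\begin{itemize}
\item \emph{Descent}, with probability $1-1/L$: replace $w$ by $w+\eta rg$ and $r$ by $(1-c_1\eta/2)r$.
\item \emph{Rescaling}, with probability $1/(3L)$ for each sign: replace $w$ by $w\pm\frac r2\,w/\norm w$ and $r$ by $0.9r$.
\item \emph{Deletion}, with probability $1/(3L)$: delete the examples in $R$.
\end{itemize}
A run stops early if an operation is undefined or the procedure exceeds its operation bound. The algorithm makes $\exp(Cm\log^5t)$ independent runs on the same sample. Among all hypotheses visited, it returns one with the fewest mistakes on the entire sample.

\begin{proof}[Proof of Theorem~\ref{thm:upper} for normalized marginals]
Assume the conclusions of Lemma~\ref{lem:sample}, and consider a run that guesses $b$ correctly. Call an example noisy if $h_*$ misclassifies it. Let $\nu$ be the number of noisy examples plus $\varepsilon N$, so that $\nu\le(\OPT_D+C\varepsilon)N$. Call $w$ successful if $h_w$ makes at most $(2+1/\alpha)\nu$ mistakes on the sample. If any run visits a successful $w$, the output has error at most $C(\OPT_D+\varepsilon)$ by Lemma~\ref{lem:sample}(i).

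At each unsuccessful state we designate a correct move that preserves two invariants: $\norm{w_*-w}\le r$, and at least half of the deleted examples are noisy. Both hold initially.

At such a state, at most $2\nu$ examples are noisy or deleted. Hence $n=|S|\ge\nu/\alpha$. The set $O$ of noisy examples in $S$ has size at most $\alpha n$. The set $S\setminus O$ is contained in $I(w)$ and omits at most $2\alpha n$ of its elements. In particular,
\[
 2\varepsilon N\le(1-\alpha)n\le|I(w)|\le(1+2\alpha)n.
\]
Each $i\in S\setminus O$ has $y_i(w_*-w)^Tx_i\ge0$. Lemma~\ref{lem:sample} therefore supplies all hypotheses of Proposition~\ref{prop:dichotomy} for $\Delta=(w_*-w)/\norm{w_*-w}$, except possibly the bound $\Delta^Tu_i\ge c_0$ on a third of the indices. That bound is not used to show that the procedure terminates. Also $\norm g\le CT$ by Lemma~\ref{lem:sample}(ii). There are three cases.

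If $\norm{w_*-w}\le0.9r$, descent is correct. The new distance is at most $(0.9+C\eta T)r$, which is below the new radius.

If $\norm{w_*-w}>0.9r$ and $\dist(w_*,\R w)<\norm{w_*-w}/2$, then $w\ne0$. The component of $w_*-w$ along $w$ has length at least $0.75r$. Rescaling with its sign is correct, since the new squared distance is at most $r^2-0.75r^2+0.25r^2<(0.9r)^2$.

In the remaining case, Lemma~\ref{lem:sample}(iii) gives $y_i\Delta^Tx_i\ge c_0$ for at least $(1-\alpha)n/2-2\alpha n\ge n/3$ indices of $S$. The constants $c_0,C_0$ do not depend on $\alpha$, so Proposition~\ref{prop:dichotomy} applies. Under alternative (a), descent is correct, because the new squared distance is at most
\[
 r^2(1-1.8c_1\eta+C\eta^2T^2)\le r^2(1-c_1\eta/2)^2.
\]
Under alternative (b), the correct move is a deletion for which the event in (b) occurs.

Now consider any sequence of correct moves. At every unsuccessful state, $r\ge\norm{w_*-w}\ge c\varepsilon^{3/2}$. The sequence thus contains $O(T^2t)$ descents and $O(t)$ rescalings. A correct deletion with parameter $\beta$ removes at least $\beta n/2\ge\beta\nu$ noisy examples, and no example is removed twice. Hence the parameters of its deletions satisfy
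\begin{equation}\label{eq:budget}
 \sum\beta\le1.
\end{equation}
In particular, there are $O(k\log^2k)$ deletions. For large $C_3$, correct moves therefore reach a successful state within $L$ steps.

At each state the next move is correct with probability at least $e^{-\chi}$. Here the cost $\chi$ is $2/L$ for a descent, $\log(3L)$ for a rescaling, and $\log(3L)+C\beta k\log^5k$ for a deletion. By~\eqref{eq:budget}, every sequence of correct moves has total cost at most
\[
 2+C(t+k\log^2k)\log(3L)+Ck\log^5k\le Cm\log^5t.
\]
Backward induction over the states shows that the run succeeds with probability at least $\exp(-Cm\log^5t)$. Guessing $b$ contributes a further factor $e^{-O(t)}$. With the stated number of runs, some run succeeds with probability at least $0.99$. Each run takes $\poly(d,1/\varepsilon)$ operations, and $1/\varepsilon\le e^m$, which gives the operation bound.
\end{proof}

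\section{Normalization and finite precision}\label{sec:implementation}
\subsection{Unknown covariance in the upper bound}
Let $X$ have any law in $\mathcal P_p$, with covariance $\Sigma$. It is centered, and $\widetilde X=\Sigma^{-1/2}X$ satisfies $\E\lVert\widetilde X\rVert^4\le Cd^2$ by Lemma~\ref{lem:projections}. If $\widehat\Sigma$ is the empirical second-moment matrix of $n$ samples, then
\[
 \E\lVert\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\rVert_F^2\le Cd^2/n.
\]
With $n=C'd^2$, the law of $\widehat\Sigma^{-1/2}X$ is therefore a normalized member of $\mathcal P_p$ with probability at least $0.99$. We run the algorithm of Section~\ref{sec:algorithm} on fresh transformed samples and pull its output back. This preserves all errors and completes the proof of Theorem~\ref{thm:upper}.

\subsection{Simulating samples in the lower bound}
A source is generated by rejection. Propose $x=\pm(1/U-1)$, with $U$ uniform on $(0,1)$ and a random sign. Accept with probability $c(1+|x|)^2\exp(-(1+x^2)^{p/2})$, where $c$ is a small rational constant. The accepted value has density exactly $\varphi$, and the expected number of proposals is bounded.

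A Turing machine reveals the bits of the uniform variables only as they are needed. For rational $p$, the functions above can be evaluated to $j$ bits in time polynomial in $j$. Each acceptance test is decided by $j$ bits except with probability $O(2^{-cj})$. The subspace $L$ of Section~\ref{sec:reduction} is rational, so the entries of $A$ can also be approximated in polynomial time. Computing a label, or evaluating a nonconstant output hypothesis, compares a nonzero linear form in $\xi$ with a threshold. After normalization that form has bounded density by Lemma~\ref{lem:projections}, so polynomially many bits decide the comparison except with exponentially small probability. Capping all these computations changes the acceptance probability by at most $0.01$. The total time is polynomial in $n$, $1/\varepsilon$, and the running time of the learner.

\section{Discussion}
The quantity $m=\log^{2/p-1}(1/\varepsilon)$ governs both bounds. A cap of mass $\varepsilon$ can split into nearly $m$ pieces that a halfspace keeps or discards separately, which leaves room for a hard instance of that size. A disagreement region of mass $\varepsilon$ has only $O(m)$ large directions, so $\widetilde O(m)$ guessed bits suffice to learn. At $p=1$ this search becomes polynomial in $1/\varepsilon$. Within the classes $\mathcal P_p$, the log-concavity assumption of \cite{zheng26} is therefore necessary for polynomial time under ETH, although the homogeneous problem is efficiently learnable on both sides of the threshold.

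The lower bound uses properness, because it decodes a labeling from the coefficients of the output. It leaves open the complexity of improper constant-factor learning under $\mathcal P_p$. We also do not determine the best approximation factor attainable in polynomial time for $p<1$, or the powers of $\log\log(1/\varepsilon)$ in the running time.

\begin{thebibliography}{99}\small
\bibitem{am74} D.~F. Andrews and C.~L. Mallows. Scale mixtures of normal distributions. \emph{J. Roy. Statist. Soc. B} 36, 1974.
\bibitem{abss97} S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. System Sci.} 54, 1997.
\bibitem{abl17} P.~Awasthi, M.-F. Balcan, and P.~M. Long. The power of localization for efficiently learning linear separators with noise. \emph{J. ACM} 63, 2017.
\bibitem{bmv} M.~Bafna, D.~Minzer, and N.~Vyas, with an appendix by Z.~Yun. Quasi-linear size PCPs with small soundness from HDX. STOC 2025; arXiv:2407.12762.
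\bibitem{bz17} M.-F. Balcan and H.~Zhang. Sample and computationally efficient learning algorithms under $s$-concave distributions. NeurIPS 2017; arXiv:1703.07758.
\bibitem{clmmps15} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. ITCS 2015.
\bibitem{dim26} I.~Diakonikolas, G.~Iakovidis, and M.~Ma. Near-optimal robust learning of halfspaces over the hypercube. arXiv:2612.31815, 2026.
\bibitem{dkklt21} I.~Diakonikolas, D.~M. Kane, D.~Kongsgaard, J.~Li, and K.~Tian. List-decodable mean estimation in nearly-PCA time. NeurIPS 2021.
\bibitem{dkm26} I.~Diakonikolas, D.~M. Kane, and M.~Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
\bibitem{dkm19} I.~Diakonikolas, D.~M. Kane, and P.~Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. NeurIPS 2019; arXiv:1908.11335.
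\bibitem{dkr23} I.~Diakonikolas, D.~M. Kane, and L.~Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. ICML 2023.
\bibitem{dks18} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Learning geometric concepts with nasty noise. STOC 2018.
\bibitem{dktz20} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. NeurIPS 2020; arXiv:2006.06742.
\bibitem{gr09} V.~Guruswami and P.~Raghavendra. Hardness of learning halfspaces with noise. \emph{SIAM J. Comput.} 39, 2009.
\bibitem{ipz01} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63, 2001.
\bibitem{nagaev69} A.~V. Nagaev. Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold, I and II. \emph{Theory Probab. Appl.} 14, 1969.
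\bibitem{pisier81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{zheng26} Z.~Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.
\end{thebibliography}
\end{document}
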